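# Vanishing power of the modified Johansen test in large cointegrated VARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest-eigenvalue cointegration test of Bykhovskaya and Gorin has correct asymptotic size when the number of series $N$ and the sample length $T$ satisfy $T/N\to\tau\in(2,\infty)$. We show that its power can tend to zero within the Gaussian VAR(1) model for which it was built. The example consists of $N-r$ random walks and $r$ stable AR(1) series, all independent, with a fixed autoregressive coefficient close enough to one. It works for every rank $N^{1/3}\ll r\le N$, including systems with no unit root at all. For $r=o(N)$ and mean reversion below an explicit bound, we compute the displacement of the largest eigenvalues. It is negative exactly when the coefficient exceeds $1-\sqrt{2/(\tau(\tau-1))}$. For these coefficients and $N^{\epsilon}\le r=o(N)$, the exactly calibrated trace test also has vanishing power. No alternative of rank $o(N^{1/3})$ can bring the asymptotic power of the largest-eigenvalue test below its size.

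## 1. Introduction

### 1.1. Motivation

The tests of Johansen (1988, 1991) treat large canonical correlations between changes and lagged levels as evidence of cointegration. When $N$ and $T$ are comparable, these correlations are large even for independent random walks. Onatski and Wang (2018) showed that their squares follow the Wachter law whenever the cointegration rank is $o(N)$. Bykhovskaya and Gorin (2022), henceforth BG, de-trended the data and proved that, under the null, the largest squared correlations have Airy$_1$ fluctuations around the upper edge $\lambda_+$ of that law. This gave a test with the right size.

Much less is known about its power. BG simulate rank one alternatives and leave the theory open. Their sequel (Bykhovskaya and Gorin, 2023, Section 8.2) bounds the power from below against one rank one alternative.

In applications the rank is unknown, so it matters whether the test stays useful when the rank is large. Section 3.2 of the sequel anticipates that it does, with the largest eigenvalue still well above $\lambda_+$. We show that this can fail. Cointegrating relations that revert slowly push the largest eigenvalue *down*.

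### 1.2. Results

Throughout, the model is a Gaussian VAR(1) and $T/N\to\tau\in(2,\infty)$. Our alternatives have $r$ independent AR(1) coordinates with coefficient $1-\theta$ and $N-r$ independent random walks. For $r=1$ this is the symmetric design simulated in Section 5.2 of BG.

* If $\theta$ is fixed and small enough, the power tends to zero for all ranks $N^{1/3}\ll r\le N$ (Theorem 1). For a concrete case, take $N$ independent AR(1) series with coefficient $0.8$ and $T=5N$. With probability tending to one, their largest eigenvalue lies a fixed distance below that of $N$ random walks.
* If $r=o(N)$ and $\theta$ is below an explicit bound, each relation displaces the largest eigenvalues by an explicit amount. The displacement changes sign at $\theta_0=\sqrt{2/(\tau(\tau-1))}$ (Theorem 2).
* The range of ranks cannot be enlarged. The power stays bounded away from zero against all alternatives of rank $O(N^{1/3})$ (Theorem 3).
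* Using all $N$ eigenvalues does not help when $\theta\le\theta_0$ and $N^\epsilon\le r=o(N)$ (Theorem 4).

None of this contradicts the theorems of BG, which concern the null.

### 1.3. Techniques

Spiked random matrix theory, including its growing-rank versions (e.g., Péché, 2006), mainly asks when an eigenvalue leaves the bulk. Here none does. The effect is the accumulated first-order displacement of the edge, and its sign depends on how the edge eigenvectors of the null model are spread over frequencies.

We find this spread from the equality case of an inequality in a free product Hilbert space, without proving a local law. The same inequality bounds the largest eigenvalue when $r$ is proportional to $N$. That bound is in the spirit of the variational formula of Lehner (1999).

The main external inputs are the null theory of BG, the strong asymptotic freeness theorem of Fan, Sun and Wang (2021), and the rigidity theorem of Yang (2022).

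### 1.4. Outline of the paper

Section 2 defines the test and the alternatives. Section 3 states and discusses the theorems, and Section 4 explains the plan of the proofs. Section 5 concludes. Complete proofs are in the Appendix.

## 2. Setting

### 2.1. The model and the test

Let
$$\Delta X_t=\mu+\Pi X_{t-1}+\varepsilon_t,\qquad t=1,\dots,T,\tag{1}$$
where $X_0\in\mathbb R^N$ is fixed and the $\varepsilon_t$ are i.i.d. $\mathcal N(0,\Lambda)$ with $\Lambda>0$. Let $\lambda_1\ge\dots\ge\lambda_N$ be the squared sample canonical correlations between the de-meaned versions of $\Delta X_t$ and of $X_{t-1}-\frac{t-1}{T}(X_T-X_0)$. Put
$$\lambda_\pm(\tau)=\frac{(\sqrt{2\tau}\pm\sqrt{\tau-1})^2}{(\tau+1)^2},\qquad \sigma=\left(\frac{4\lambda_+^2}{(\tau+1)^2(1-\lambda_+)(\lambda_+-\lambda_-)}\right)^{1/3},$$
$$\xi_i=\frac{N^{2/3}}{\sigma}\,\ln\frac{1-\lambda_+(T/N)}{1-\lambda_i}.$$
When no argument is shown, $\lambda_\pm$ is evaluated at $\tau$.

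If $\Pi=0$, then $(\xi_i)$ converges in finite-dimensional distributions to the Airy$_1$ process $(\mathfrak a_i)$ (BG, Theorem 2 and its proof). Fix $k\ge1$ and $\alpha\in(0,1)$, and let $t_{k,\alpha}$ be the $(1-\alpha)$-quantile of $\sum_{i\le k}\mathfrak a_i$. The *BG test* rejects $\Pi=0$ when $\sum_{i\le k}\xi_i>t_{k,\alpha}$. The finite-sample centering and scaling constants of BG differ negligibly from ours and give the same conclusions.

### 2.2. The alternatives

We consider (1) with
$$\Pi=-\sum_{j=1}^r\theta_jb_jb_j^*,\qquad \Lambda=I_N,\qquad \mu=X_0=0,\tag{2}$$
where $b_1,\dots,b_r$ are orthonormal and $0<\theta_j<2$. Each $b_j^*X_t$ is a stable AR(1) process with coefficient $1-\theta_j$, so the cointegration rank is $r$. The $\lambda_i$ are invariant under invertible linear maps of $X_t$, so the results also hold for all such images of (2).

## 3. Asymptotic results

### 3.1. Large $(N,T)$ limit of the power

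In every statement $T/N\to\tau\in(2,\infty)$. We write "w.h.p." for "with probability tending to one". Set
$$q=\tau-1,\qquad s=\sqrt{2\tau q},\qquad \theta_0=\frac2s,\qquad \bar\theta=\frac{2}{s-q}.$$
Since $\tau<s<2q$, we have $0<\theta_0<\bar\theta<2$.

**Theorem 1.** *There is $\theta_*=\theta_*(\tau)>0$ with the following property. Fix $\theta\in(0,\theta_*)$ and let all $\theta_j=\theta$ in (2).*

*(a) If $r\le N$ and $r/N^{1/3}\to\infty$, then the power of the BG test tends to $0$.*

*(b) If $r/N\to\rho\in(0,1]$, then $\lambda_1<\lambda_+-\delta$ w.h.p. for some $\delta>0$.*

*In addition, if $\tau=5$, $r=N$ and all $\theta_j=0.2$, then w.h.p. $\lambda_1<0.735$, whereas $\lambda_+=0.7402\ldots$*

For sublinear rank the effect can be computed exactly. Define
$$h(\theta)=\frac{\theta\,(s\theta-2)}{\bigl(2-(s-q)\theta\bigr)\bigl(2+(2q-s)\theta\bigr)},\qquad h_0=\frac{s}{(s-q)(2q-s)}.$$

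**Theorem 2.** *Suppose that (2) holds with $r=o(N)$ and with all $\theta_j$ in a fixed compact subset of $(0,\bar\theta)$. Then, for each fixed $i$,*
$$\xi_i=\xi_i'+\frac1{\sigma N^{1/3}}\sum_{j=1}^rh(\theta_j)+o_P\!\left(\frac r{N^{1/3}}\right),$$
*where $(\xi_i')$ converges in finite-dimensional distributions to $(\mathfrak a_i)$.*

*In particular, let all $\theta_j$ equal a fixed $\theta$. If $r/N^{1/3}\to\infty$, the power of the BG test tends to $0$ for $\theta<\theta_0$ and to $1$ for $\theta_0<\theta<\bar\theta$. If $r/N^{1/3}\to\ell<\infty$, it tends to*
$$\mathrm{Prob}\Bigl(\sum_{i\le k}\mathfrak a_i+k\ell h(\theta)/\sigma>t_{k,\alpha}\Bigr).$$

The next statement is elementary, but it covers all alternatives.

**Theorem 3.** *Consider (1) with arbitrary $\Pi,\Lambda,\mu,X_0$ such that $\limsup \operatorname{rank}(\Pi)/N^{1/3}\le\ell<\infty$. The lower limit of the power of the BG test is at least*
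$$\mathrm{Prob}\Bigl(\sum_{i\le k}\mathfrak a_i-k\ell h_0/\sigma>t_{k,\alpha}\Bigr)>0.$$
*For $\ell=0$ this bound equals $\alpha$.*

Finally, let $LR=-\sum_{i=1}^N\ln(1-\lambda_i)$. The *trace test* rejects when $LR$ exceeds its exact null $(1-\alpha)$-quantile.

**Theorem 4.** *Suppose that (2) holds with $r\to\infty$, $r=o(N)$ and all $\theta_j$ equal to a fixed $\theta\in(0,\bar\theta)$. Put $x=(2-\theta)/\theta$. Then $LR$ can be coupled with a variable $LR'$ having the null distribution so that*
$$LR-LR'=r\ln\frac{(x+1)(x+q)^2}{x(x+\tau)^2}+o_P(r).$$
*The logarithm is negative exactly when $x(x+1)>q^2$, which holds for all $\theta\le\theta_0$. In that case, if $r\ge N^\epsilon$ for some $\epsilon>0$, the power of the trace test tends to $0$.*

### 3.2. Discussion

**Why the sign is negative.** Here is a heuristic for large $\tau$. Under the null, $\sum_i\lambda_i\approx2N^2/T$, so one more random walk adds about $4/\tau$ of spurious correlation. A stationary coordinate adds its true squared correlation $\theta/2$, but only about $2/\tau$ of spurious correlation. The exchange can therefore lose correlation when $\theta$ is of order $1/\tau$.

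**Magnitudes.** The S&P100 application of BG has $T/N\approx5.66$, so $\theta_0\approx0.275$. At this ratio, relations with a half-life above about $2.2$ weeks have $h(\theta)<0$. The effect of one relation is small: $h(\theta)/\sigma\approx-0.059$ for $\tau=5$ and $\theta=0.2$. These figures come from the limit formulas; we report no simulations.

**The alternatives are detectable.** In the cases of vanishing power in Theorems 1 and 2, the statistic tends to $-\infty$. A two-sided version of the same test is therefore consistent against them. In particular, an unusually small value of the statistic should not be read as support for the null.

## 4. Outline of the proofs

The eigenvalues depend only on the subspace spanned by the de-meaned increments. Under the null this subspace is uniformly distributed.

For Theorem 2 we start from the $N-r$ random walks and add the $r$ stable coordinates. A Schur complement reduces the problem to two facts about the null model:

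(I) the average of its resolvent against a spectral density (Lemma 7);

(II) the frequency profile of its edge eigenvectors (Lemma 8).

Adding a coordinate raises the top eigenvalues by $(1-\lambda_+)(h_0+h(\theta))/N$. Adding a random walk instead would have raised them by $(1-\lambda_+)h_0/N$. Theorem 4 follows from (I) by analytic continuation. For Theorem 1 we reduce the bound $\lambda_1<\lambda$ to four scalar inequalities and a positivity condition (Proposition 9), and then satisfy them.

## 5. Conclusion

In high dimension, the modified Johansen eigenvalues are not monotone in the amount of cointegration. The BG test is asymptotically unbiased against all ranks $o(N^{1/3})$, and its power can vanish at any rank of larger order than $N^{1/3}$.

We have not identified the best $\theta_*$ in Theorem 1; by Theorem 2 it is at most $\theta_0$. We also leave open the trace test at proportional rank and the procedure without de-trending.

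## 6. Appendix

Write $n=T-1$, $c=1/\tau$, $\bar\lambda=1-\lambda$ and $A[v]=\langle v,Av\rangle$. Let $n_-(A)$ be the number of negative eigenvalues of $A$. For a space $V$ put $V^2=V\oplus V$. Operators on $V$ act on $V^2$ componentwise, and $2\times2$ scalar matrices act by mixing the components. The normalized trace $\operatorname{tr}_n=\frac1n\operatorname{tr}$ is applied to block matrices block by block.

### 6.1. Reduction to a subspace

Let $\mathcal V\subset\mathbb R^T$ be the $n$-dimensional space of mean zero vectors, and let $F$ be the cyclic lead operator on $\mathcal V$. Let $V\subset\mathcal V$ be spanned by the $N$ series of de-meaned increments.

Applying $F-1$ to a de-trended, de-meaned level returns the de-meaned increment, as observed by BG. Hence the $\lambda_i=\lambda_i(V)$ are the squared cosines of the principal angles between $V$ and $(F-1)^{-1}V$. In particular, $\lambda_i(V)$ is nondecreasing under enlargement of $V$.

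The operator $\mathcal R=1+2(F-1)^{-1}$ is skew-symmetric. Its eigenvalues are $\mathrm i\zeta$ with $\zeta=\cot(\pi j/T)$, $1\le j\le n$. We identify functions of $\mathcal R$ with functions of $\zeta$, called *symbols*. A symbol $a$ that is continuous on $\mathbb R\cup\{\infty\}$ is a continuous function of $F$. For such a symbol, $\operatorname{tr}_na\to\mathbb Ea$, where $\mathbb E$ denotes integration over a standard Cauchy variable $\zeta$.

With $\mathcal S=(1-\mathcal R^2)^{-1}=(2-F-F^*)/4$, define
$$H_\lambda=\begin{pmatrix}1&-\mathcal R\\ \mathcal R&-\lambda\mathcal R^2-\bar\lambda\end{pmatrix},\qquad\text{so that}\qquad H_\lambda^{-1}=-\frac1{\bar\lambda}\begin{pmatrix}\lambda-\mathcal S&\mathcal{RS}\\-\mathcal{RS}&\mathcal S\end{pmatrix}.$$
For fixed $\lambda\ne1$, the inverse is bounded uniformly in $n$.

Let $P$ be the orthogonal projector on $V$, and let $Q=1-P$. For $v\in V$,
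$$\min_{v'\in V}H_\lambda[(v',v)]=\lambda|(\mathcal R-1)v|^2-|P(\mathcal R-1)v|^2.$$
Therefore $n_-(H_\lambda|_{V^2})=\#\{i:\lambda_i>\lambda\}$. Also $\det(H_\lambda|_{V^2})\propto\prod_i(\lambda-\lambda_i)$, where $\propto$ hides factors independent of $\lambda$.

The Schur complement of $H_\lambda|_{V^2}$ in $H_\lambda$ is $\mathcal K(\lambda)=(QH_\lambda^{-1}Q)^{-1}$, which we extend by zero on $V^2$. On $V^\perp$ put $\mathcal S_Q=Q\mathcal SQ$ and $A=Q\mathcal{RS}Q$. Block inversion gives
$$\mathcal K(\lambda)=-\bar\lambda\left[(0\oplus \mathcal S_Q^{-1})+\Psi(\lambda-M)^{-1}\Psi^*\right],\tag{3}$$
where
$$M=\mathcal S_Q+A\mathcal S_Q^{-1}A^*,\qquad \Psi=\begin{pmatrix}1\\-\mathcal S_Q^{-1}A^*\end{pmatrix},\qquad QH_\lambda^{-1}\Psi=-\frac1{\bar\lambda}\begin{pmatrix}\lambda-M\\0\end{pmatrix}.\tag{4}$$
We have $\det H_\lambda\propto\bar\lambda^n$ and $\det H_\lambda=\det(H_\lambda|_{V^2})\det\mathcal K(\lambda)$. It follows that the eigenvalues of $M$ are the $\lambda_i(V)$ together with $n-2\dim V$ ones.

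Now let $V'=V\oplus\operatorname{span}(y_1,\dots,y_r)$ and $Y=I_2\otimes(y_1,\dots,y_r)/\sqrt n$. If $\lambda$ differs from $1$ and from all $\lambda_i(V)$, taking a Schur complement gives
$$\#\{i:\lambda_i(V')>\lambda\}=\#\{i:\lambda_i(V)>\lambda\}+n_-\bigl(Y^*\mathcal K(\lambda)Y\bigr),\tag{5}$$
$$\prod_i(\lambda-\lambda_i(V'))\propto\det\bigl(Y^*\mathcal K(\lambda)Y\bigr)\prod_i(\lambda-\lambda_i(V)).\tag{6}$$

**Lemma 5.** *Under (2), the increments span the same space as $N$ independent Gaussian vectors in $\mathcal V$. Of these, $N-r$ are standard and the others are $y_j\sim\mathcal N(0,\Sigma_{\theta_j})$. With*
$$x=\frac{2-\theta}\theta,\qquad f_\theta(\zeta)=\frac{x(1+x)}{x^2+\zeta^2},$$
*we have $0\le\Sigma_\theta\le1+1/x$. Moreover, for every $m$,*
$$\Sigma_\theta=f_\theta+\mathcal P(I^{(m)}\Theta+\Theta^*I^{(m)})\mathcal P+O(|1-\theta|^m)$$
*in operator norm. Here $\mathcal P$ projects on $\mathcal V$, $I^{(m)}$ projects on the first $m$ coordinates, and $\|\Theta\|=O(1)$. On compact subsets of $(0,2)$ these bounds are uniform, and $\Sigma_\theta$ and $f_\theta$ are uniformly Lipschitz in $\theta$.*

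*Proof.* Rotate the coordinates so that $\Pi$ is diagonal. The increments of an AR(1) coordinate are $\mathsf T\varepsilon$, where $\mathsf T=1-\theta\sum_{j\ge1}(1-\theta)^{j-1}L^j$ and $L$ is the non-cyclic lag. Rescale this coordinate so that its de-meaned increments have covariance $\Sigma_\theta=\frac{2-\theta}2\mathcal P\mathsf T\mathsf T^*\mathcal P$.

Replacing $L$ by $F^{-1}$ turns $\Sigma_\theta$ into $f_\theta$. If the series is first truncated at $j=m$, this replacement changes only the first $m$ rows of $\mathsf T$. The norm of the Toeplitz matrix $\mathsf T$ is at most the supremum of its symbol, which is $2/(2-\theta)$. The uniformity claims follow from geometric convergence of the series. ∎

For $\theta=0$ we set $\Sigma_0=f_0=1$ and read all formulas in the limit $x\to\infty$.

### 6.2. A limiting Hilbert space

We use the following theorem of Fan, Sun and Wang (2021, Section 4.2). Let $W_1,W_2$ be independent normalized $n\times n$ GOE matrices, and let $\mathbf a$ be a finite family of deterministic matrices of bounded norm. Let $\mathsf s_1,\mathsf s_2$ be free semicircular elements, free from $(M_n(\mathbb C),\operatorname{tr}_n)$. Then, for each self-adjoint $*$-polynomial $p$ and each $\delta>0$, almost surely the spectrum of $p(W,\mathbf a)$ eventually lies within $\delta$ of that of $p(\mathsf s,\mathbf a)$.

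Let $\mathcal A$ be the unital $C^*$-algebra generated by finitely many bounded sequences of deterministic operators on $\mathcal V$, including $F$. Given a free ultrafilter on the indices $n$, let $\mathcal H_0$ be the Hilbert space of bounded sequences of complexified vectors, with the limiting inner product. Write $\bar a=\lim\operatorname{tr}_na$ along the ultrafilter.

**Lemma 6.** *Let $V_1,V_2\subset\mathcal V$ be independent uniform subspaces with $\dim V_j/n\to c_j\in[0,1)$. They can be realized so that, almost surely, the following holds for every free ultrafilter. The action of $\mathcal A$ on $\mathcal H_0$ extends to a $*$-representation on a Hilbert space $\mathcal H\supset\mathcal H_0$, and there are orthogonal projectors $E_1,E_2$ on $\mathcal H$ such that:*

*(a) $E_iaE_j=\delta_{ij}\,\bar a\,E_j$ for all $a\in\mathcal A$;*

*(b) $|E_jv|^2\ge(1-c_j)|v|^2$ for sequences $v$ in $V_j$, and $|E_jv|^2\ge c_j|v|^2$ for sequences $v$ in $V_j^\perp$;*

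*(c) if $v\in\mathcal H$ and $\mathcal Sv=0$, then $E_jv=0$.*

*Proof.* Realize $V_j$ as the span of the top $\dim V_j$ eigenvectors of $W_j$.

Consider the $L^2$ space of the free product of $M_n(\mathbb C)$ with the algebras generated by $\mathsf s_1$ and $\mathsf s_2$. It is spanned by $1$ and by alternating words in centered elements (Voiculescu, Dykema and Nica, 1992). Let $E_j$ project on the words whose first letter is a function of $\mathsf s_j$. Left multiplication satisfies
$$E_iaE_j=\delta_{ij}(\operatorname{tr}_na)E_j,\qquad (1-E_j)g(\mathsf s_j)(1-E_j)=\Bigl(\int g\,d\mathrm{sc}\Bigr)(1-E_j),$$
where $\mathrm{sc}$ is the semicircle law.

Let $\mathfrak C$ be the $C^*$-ultraproduct of the algebras of bounded operators on these $L^2$ spaces. Apply the quoted theorem to $p^*p$ for all $p$ with rational coefficients. It gives $\lim\|p(W,\mathbf a)\|\le\lim\|p(\mathsf s,\mathbf a)\|$ for every $*$-polynomial $p$. Thus $\mathsf s_j\mapsto W_j$, $a\mapsto a$ is a representation of a $C^*$-subalgebra of $\mathfrak C$ on $\mathcal H_0$. Such a representation extends to $\mathfrak C$ on a larger Hilbert space $\mathcal H$ (Dixmier, 1977, Proposition 2.10.2). This proves (a).

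For (b), fix $\epsilon>0$. Choose a continuous $g$ that equals one above a point slightly to the left of the $(1-c_j)$-quantile of $\mathrm{sc}$ and satisfies $\int g^2d\mathrm{sc}\le c_j+\epsilon$. A sequence $v$ in $V_j$ satisfies $v=g(\mathsf s_j)v$ by Wigner's theorem. Hence $|(1-E_j)v|^2\le(c_j+\epsilon)|v|^2$. The argument for $V_j^\perp$ is symmetric.

For (c), $\mathcal Sv=0$ means $Fv=v$. With $a_m=\frac1m\sum_{l=1}^mF^l$, part (a) gives $|E_jv|^2=|E_ja_mv|^2\le|v|^2/m$ for all $m$. ∎

As a first consequence, suppose that $V$ is uniform with $\dim V/n\to c$. Then
$$\|\mathcal S_Q^{-1}\|+\|\Psi\|=O_P(1),\tag{7}$$
and the bound is almost sure in the realization above. Indeed, otherwise we would obtain a unit sequence $v$ in $V^\perp$ with $\mathcal Sv=0$ in $\mathcal H$, contradicting (b) and (c). BG prove an analogous bound by a different argument.

### 6.3. Explicit symbols

For $1<u<\tau$ put
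$$w=\tau-u,\qquad\gamma=\frac qw,\qquad\lambda(u)=\frac{1+\gamma}{1+u},\qquad Z=(u-1)\operatorname{diag}(1,\gamma).$$
The derivative $\lambda'(u)$ has the sign of $2qu-q^2-w^2$. This vanishes at $u_+=2\tau-1-s\in(1,q)$ and is positive for $u>u_+$. We have $\lambda(u_+)=\lambda_+$ and $\lambda(q)=1$, and $\lambda(u)\to\infty$ as $u\to\tau$. At $u=u_+$, the following equivalent identities hold:
$$q^2+w^2=2qu,\quad q^2-w^2=2q(w-1),\quad \tau(u-1)=(w-1)(w+q),\quad w(w+q)=q(u+1).\tag{8}$$

Let $u\in[u_+,q)$ and $\lambda=\lambda(u)$. The symbol $H_\lambda+Z$ has determinant $(\lambda u-1)(u^2+\zeta^2)$, and $\lambda u>1$, so it is positive definite. Put $\hat H=Z^{-1/2}H_\lambda Z^{-1/2}$. Inverting the $2\times2$ matrix gives
$$G:=(1+\hat H)^{-1}=(1-c)(1+K),\qquad J:=(1+\hat H^{-1})^{-1}=1-G=c(1-qK),$$
where
$$K=\begin{pmatrix}-\chi_1/\gamma&\mathrm i\chi_2/\sqrt\gamma\\-\mathrm i\chi_2/\sqrt\gamma&\chi_1\end{pmatrix},\qquad \chi=\chi_1+\mathrm i\chi_2=\frac{1+\mathrm i\zeta}{u-\mathrm i\zeta}.$$
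Write $\beta=x+u$. Residue calculus gives
$$\mathbb E\chi=\mathbb E\chi^2=0,\quad\mathbb E|\chi|^2=\frac1u,\quad\mathbb Ef_\theta\chi=\frac1\beta,\quad\mathbb Ef_\theta\chi^2=\frac{1-x}{\beta^2},\quad\mathbb Ef_\theta|\chi|^2=\frac{1+x}{u\beta}.\tag{9}$$
Hence $\mathbb EK=0$, and
$$D(\theta,u):=\mathbb E[f_\theta J]=\frac c\beta\operatorname{diag}(x+\tau,\ \beta-q).\tag{10}$$
This matrix is positive definite for $\theta<\bar\theta$ and $u\ge u_+$.

Define $\mathcal T(\Gamma)=q\,\mathbb E[K\Gamma K]$ for real symmetric $\Gamma$. By (9), $\mathcal T$ multiplies the off-diagonal entry by $-q/(u\gamma)$. It sends the diagonal part to
$$\frac q{2u}\left(\frac{\Gamma_{11}}\gamma+\Gamma_{22}\right)\operatorname{diag}(1/\gamma,\,1).$$
Its nonzero eigenvalue on diagonal matrices is $(q^2+w^2)/(2qu)$. We conclude that:

* for $u>u_+$, $\mathcal T^m(I_2)\to0$ as $m\to\infty$;
* for $u=u_+$, the real symmetric fixed points of $\mathcal T$ are the multiples of $\operatorname{diag}(1,\gamma)$.

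Finally, $\bar\lambda=\frac{(u-1)(w-1)}{w(1+u)}$ and $\partial_\tau\lambda(u)=-\frac{u-1}{w^2(1+u)}$. At $u=u_+$ we have $h_0=\frac{1+\gamma}{u-1}$ and $\lambda'(u)=0$. Using (8), we obtain for $r=o(N)$
$$\lambda_+\Bigl(\frac T{N-r}\Bigr)=\lambda_+\Bigl(\frac TN\Bigr)-\bar\lambda_+h_0\frac rN+o\Bigl(\frac rN\Bigr).\tag{11}$$

### 6.4. Two facts about the null model

In this subsection $V$ is uniform with $\dim V/n\to c$. Put $\hat{\mathcal K}=Z^{-1/2}\mathcal KZ^{-1/2}$ and $\hat\Psi=Z^{-1/2}\Psi$.

**Lemma 7.** *Fix $u\in(u_+,q)$. Then $\operatorname{tr}_n[\Sigma_\theta\hat{\mathcal K}(\lambda(u))]\to D(\theta,u)$ in probability, for $\theta=0$ and uniformly on compact subsets of $(0,2)$.*

*Proof.* Since $\lambda_1(V)\to\lambda_+$ in probability, (3) and (7) give $\|\hat{\mathcal K}\|=O_P(1)$. By Lemma 5, it suffices to treat a fixed $\theta$ with $\Sigma_\theta$ replaced by $f_\theta$.

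Put $\mathsf B=(\tau P-1)K$ and $\Xi=\sum_{j<m}\mathsf B^jQ/(1-c)$. Then
$$1-\mathsf B=\frac{QG}{1-c}+\frac{PJ}c,\qquad(1-\mathsf B)\Xi=\frac{Q-\mathsf B^mQ}{1-c}.$$
Write $\approx$ for equality up to an error whose Hilbert–Schmidt norm is $O_P(1)\|\mathsf B^m\|_{HS}$, uniformly in $m$. Multiplying the second identity by $Q$ and by $P$ gives $QG\Xi\approx Q$ and $PJ\Xi\approx0$. Since $G=\hat H^{-1}J$ and $\hat{\mathcal K}\hat H^{-1}Q=Q$,
$$\hat{\mathcal K}\approx\hat{\mathcal K}G\Xi\approx\hat{\mathcal K}\hat H^{-1}QJ\Xi=QJ\Xi\approx J\Xi.$$

The operators $P$ and $F$ are asymptotically free (Collins and Śniady, 2006). In the limit, the entries of $K$ are centered, and $\tau P-1$ is centered with variance $q$. Alternating products of centered elements have zero trace, so $\operatorname{tr}_n[f_\theta J\mathsf B^jQ]\to0$ for $j\ge1$. Thus $\operatorname{tr}_n[f_\theta J\Xi]\to\mathbb E[f_\theta J]$.

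Freeness also gives $\frac1n\|\mathsf B^m\|_{HS}^2\to\operatorname{tr}\mathcal T^m(I_2)$. This tends to zero as $m\to\infty$, which removes the error. ∎

**Lemma 8.** *Let $u=u_+$ and $\epsilon_n\to0$. Let $\mathcal E$ be spanned by eigenvectors of $M$ with eigenvalues within $\epsilon_n$ of $\lambda_+$. Then*
$$\sup_{\varphi\in\mathcal E,\ |\varphi|=1}\left|\bigl(D(\theta,u_+)^{-1}\otimes f_\theta\bigr)[\hat\Psi\varphi]-\tau\bigl(h_0+h(\theta)\bigr)\right|\to0$$
*in probability, for $\theta=0$ and uniformly on compact subsets of $(0,\bar\theta)$.*

*Proof.* Use the realization in Lemma 6 with $V_1=V$, and write $E=E_1$. It suffices to identify the limit along every free ultrafilter and every sequence of unit vectors $\varphi\in\mathcal E$.

In $\mathcal H^2$ put $\psi=\hat\Psi\varphi$, $v=\hat H^{-1}\psi$ and $p=\psi+v$. Then $v=Gp$ and $\psi=Jp$. The components of $\psi$ are sequences in $V^\perp$. By (4), the components of $v$ are represented by sequences in $V$.

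*Step 1: $Ep=p$.* Let $\eta=Ev/(1-c)$. We have $EGE=(1-c)E$ and $\langle v,p\rangle=|v|^2$. Hence
$$0\le G[p-\eta]=|v|^2-\frac{|Ev|^2}{1-c}\le0,$$
where the last inequality is Lemma 6(b). So $G(p-\eta)=0$.

The entries of $G$ commute, and its determinant is $\mathcal S$ times an invertible symbol. Multiplying by the adjugate gives $\mathcal S(p-\eta)=0$. By Lemma 6(c), $Ep=\eta$, and therefore $E\psi=c\eta$. Applying Lemma 6(b) again,
$$|p|^2=|\psi|^2+|v|^2\le\frac{|E\psi|^2}c+\frac{|Ev|^2}{1-c}=|\eta|^2=|Ep|^2.$$
This proves $Ep=p$.

*Step 2: the frequency profile.* Let $\Gamma$ be the real Gram matrix of the two components of $p$. By Step 1 and Lemma 6(a), $\langle p_i,ap_j\rangle=(\mathbb Ea)\Gamma_{ij}$ for every continuous symbol $a$.

Each component of $\psi$ is orthogonal to each component of $v$. Therefore
$$0=\mathbb E[J\Gamma G]=c(1-c)\bigl(\Gamma-\mathcal T(\Gamma)\bigr),$$
and $\Gamma$ is a multiple of $\operatorname{diag}(1,\gamma)$. The diagonal of $J\Gamma J$ is then proportional to $(\nu_1,\gamma\nu_2)$, where
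$$\nu_1=(1+w\chi_1)^2+q^2\chi_2^2,\qquad\nu_2=(1-q\chi_1)^2+w^2\chi_2^2.$$
We have $\mathbb E\nu_1=\tau$ by (8) and (9), and $|\psi_1|^2=1/(u-1)$. This fixes the normalization:
$$a[\psi_1]=\frac{\mathbb E[a\nu_1]}{\tau(u-1)},\qquad a[\psi_2]=\frac{\gamma\,\mathbb E[a\nu_2]}{\tau(u-1)}.$$

*Step 3: evaluation.* By (8) and (9),
$$\mathbb E[f_\theta\nu_1]=1+\frac{2w+q(x+1)}\beta+\frac{q(w-1)(x-1)}{\beta^2}=\frac{\tau(x+\tau)(x+1)}{\beta^2},$$
$$\mathbb E[f_\theta\nu_2]=1+\frac{q(x-1)}\beta-\frac{q(w-1)(x-1)}{\beta^2}=\tau\left(\frac{\beta-q}\beta+\frac{w(u-1)}{\beta^2}\right).$$
Together with (10), this gives
$$(D^{-1}\otimes f_\theta)[\psi]=\frac\tau{u-1}\left(\frac{x+1}\beta+\gamma+\frac{q(u-1)}{\beta(\beta-q)}\right)=\tau\left(h_0+\frac1{\beta-q}-\frac2\beta\right).$$
Since $\beta=2/\theta+2q-s$, the last two terms add up to $h(\theta)$. Uniformity in $\theta$ follows from Lipschitz continuity. ∎

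### 6.5. Proofs of Theorems 2, 3 and 4

*Proof of Theorem 2.* We may assume $r\ge N^{1/4}$. Otherwise, treat some of the random walks as coordinates with $\theta_j=0$, until there are $\lceil N^{1/4}\rceil$ coordinates in all. Since $h(0)=0$, this changes the claim only by $o_P(1)$, which can be absorbed in $\xi_i'$.

Let $V$ be the uniform subspace of the remaining $N-r$ random walks. Put
$$\lambda_i^0=\lambda_i(V),\qquad\lambda_+^0=\lambda_+\bigl(T/(N-r)\bigr),\qquad\epsilon=(r/N)^{3/4}\ge N^{-9/16}.$$

*Step 1: counting the null eigenvalues.* By Theorem 4 of BG, the $\lambda_i^0$ can be coupled with a Jacobi ensemble within $N^{-0.99}$ w.h.p. That ensemble is the law of the squared canonical correlations of independent Gaussian samples of dimensions $N-r$ and $2(N-r)-1$, with $T+N-r-2$ observations. By Theorem 2.5 of Yang (2022), its points all lie within $N^{-0.65}$ of the Wachter quantiles w.h.p. Hence, w.h.p.,
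$$\lambda_1^0\le\lambda_+^0+\epsilon,\qquad\#\{i:\lambda_i^0\ge\lambda_+^0-t\}\le CNt^{3/2}\quad\text{for all }t\ge\epsilon.\tag{12}$$

Let $\mathcal E$ be the spectral subspace of $M$ for $[\lambda_+^0-\epsilon,\lambda_+^0+\epsilon]$. On the event (12), $\dim\mathcal E\le Cr(r/N)^{1/8}=o(r)$. A subscript $\mathcal E$ denotes restriction to $\mathcal E$.

Freeze $Z$ at $u=u_+$. Let $\lambda$ be a function of $V$ that satisfies $|\lambda-\lambda_+^0|\le\epsilon/2$ and is not an eigenvalue of $M$. By (3) we can write
$$\hat{\mathcal K}(\lambda)=\mathcal K^{\rm far}-\bar\lambda\,\hat\Psi_{\mathcal E}(\lambda-M_{\mathcal E})^{-1}\hat\Psi_{\mathcal E}^*.$$

*Step 2: the far part.* By (7) and (12), $\mathcal K^{\rm far}$ has operator norm $O_P(1/\epsilon)$ and trace norm $O_P(n)$. So its Hilbert–Schmidt norm is $O_P(\sqrt{n/\epsilon})$.

Compare it with $\hat{\mathcal K}(\lambda_++\delta)$ for a small fixed $\delta>0$. An eigenvalue at distance $t\ge\epsilon$ below $\lambda_+^0$ contributes $O_P(\min(1/t,\delta/t^2))$ to the trace norm of the difference. The subspace $\mathcal E$ contributes $o_P(n)$, and the remaining terms of (3) contribute $O_P(n\delta)$. By (12), the total is $O_P(n\sqrt\delta)$.

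Apply Lemma 7 and let $\delta\to0$. We obtain $\operatorname{tr}_n[\Sigma_{\theta_j}\mathcal K^{\rm far}]=D(\theta_j,u_+)+o_P(1)$, uniformly in $j$.

Now condition on $V$. For a unit vector $b\in\mathbb R^{2r}$, the Gaussian vector $Yb$ has covariance of norm $O(1/n)$. Apply the Hanson–Wright inequality on a $\frac14$-net of size $9^{2r}$. It shows that $Y^*\mathcal K^{\rm far}Y$ differs from its conditional mean, in norm, by
$$O_P\Bigl(\tfrac{\sqrt r}n\|\mathcal K^{\rm far}\|_{HS}+\tfrac rn\|\mathcal K^{\rm far}\|\Bigr)=O_P\bigl((r/N)^{1/8}\bigr).$$
Thus
$$\mathsf D_\lambda:=Y^*\mathcal K^{\rm far}Y=\mathsf D+o_P(1),\qquad\mathsf D=\bigoplus_jD(\theta_j,u_+).\tag{13}$$
The matrix $\mathsf D$ is bounded below by a positive constant.

*Step 3: the edge part.* The law of $V$ is invariant under $F$, and so are the bounds (7) and (12). On the event where these bounds hold with fixed constants, all $T$ time coordinates therefore carry equal shares of the expected value of $\|\hat\Psi_{\mathcal E}\|_{HS}^2=O(\dim\mathcal E)$. Hence $\|I^{(m)}\hat\Psi_{\mathcal E}\|=o_P(1)$ for each fixed $m$. By Lemma 5, we may replace $f_\theta$ by $\Sigma_\theta$ in Lemma 8.

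Put $\mathsf W=\hat\Psi_{\mathcal E}^*Y$. Given $V$ and a unit $\varphi\in\mathcal E$, the variable $n\,(\mathsf W\mathsf D^{-1}\mathsf W^*)[\varphi]$ is a sum of $r$ independent terms with bounded subexponential norms. By Lemma 8, their means are $\tau(h_0+h(\theta_j))+o_P(1)$, uniformly in $j$ and $\varphi$. Apply Bernstein's inequality on a net of size $9^{\dim\mathcal E}=e^{o(r)}$, and then use (13). This gives, in operator norm,
$$\bar\lambda\,\mathsf W\mathsf D_\lambda^{-1}\mathsf W^*=\Delta_N+o_P(r/N),\qquad\Delta_N=\frac{\bar\lambda_+}N\sum_j\bigl(h_0+h(\theta_j)\bigr).\tag{14}$$

*Step 4: conclusion.* Compute the inertia of
$$\begin{pmatrix}\mathsf D_\lambda&\sqrt{\bar\lambda}\,\mathsf W^*\\ \sqrt{\bar\lambda}\,\mathsf W&\lambda-M_{\mathcal E}\end{pmatrix}$$
from each of its two Schur complements. Since $\mathsf D_\lambda>0$ w.h.p., (5) yields
$$\#\{i:\lambda_i>\lambda\}=n_-\bigl(\lambda-M_{\mathcal E}-\bar\lambda\,\mathsf W\mathsf D_\lambda^{-1}\mathsf W^*\bigr).$$

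Use this at $\lambda=\lambda_i^0+\Delta_N\pm\delta r/N$ for a fixed $\delta>0$, moving $\lambda$ negligibly if it is an eigenvalue of $M$. These points are admissible w.h.p., because $r/N$ and $N^{-2/3}$ are both $o(\epsilon)$. By (14), $\lambda_i=\lambda_i^0+\Delta_N+o_P(r/N)$. With (11), this becomes
$$\lambda_i-\lambda_+(T/N)=(\lambda_i^0-\lambda_+^0)+\frac{\bar\lambda_+}N\sum_jh(\theta_j)+o_P(r/N).$$
It remains to linearize the logarithm and apply the null limit theorem to the $\lambda_i^0$. The statements about power follow because $h(\theta)$ has the sign of $\theta-\theta_0$. ∎

*Proof of Theorem 3.* Let $r=\operatorname{rank}\Pi$. Choose an $(N-r)\times N$ matrix $\mathsf A$ of full rank with $\mathsf A\Pi=0$. The process $\mathsf AX_t$ satisfies the null, and its increments span a subspace of the span of the increments of $X_t$. Hence each $\lambda_i$ is at least the $i$th eigenvalue of a null model of dimension $N-r$. Now apply (11) and the null limit theorem. ∎

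*Proof of Theorem 4.* Let $\lambda_i'$ be the eigenvalues obtained by adding $r$ independent random walks, instead of the stable coordinates, to the same $N-r$ random walks. They have the null law. Define
$$g_N(\lambda)=\frac1r\sum_i\ln\frac{\lambda-\lambda_i}{\lambda-\lambda_i'}.$$

By (5), the two counting functions differ by at most $2r$. By Theorem 2, both spectra lie in $[0,\lambda_++o_P(1)]$. Integration by parts shows that, w.h.p., $g_N$ is analytic and uniformly bounded away from any neighborhood of $[0,\lambda_+]$. Also $g_N(\infty)=0$.

Fix $u\in(u_+,q)$. Lemma 7 and the net argument of Step 2 give $Y^*\hat{\mathcal K}Y=D(\theta,u)\otimes I_r+o_P(1)$ in norm. The same holds for the added random walks, with $\theta=0$. By (6) and (10),
$$g_N(\lambda(u))=\ln\frac{x+u-q}{(x+u)^2}+C_N+o_P(1),$$
where $C_N$ does not depend on $u$.

Pass to subsequences along which these statements hold almost surely for all rational $u$. By Montel's theorem and analytic continuation, the formula extends to all $u\in(u_+,\tau]$. The condition $g_N(\infty)=0$ at $u=\tau$ then determines the limit of $C_N$. Evaluating at $u=q$, where $\lambda=1$, gives the stated expansion of $LR-LR'=-r\,g_N(1)$.

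The inequality $(x+1)(x+q)^2<x(x+q+1)^2$ is equivalent to $x(x+1)>q^2$. For $\theta\le\theta_0$ it holds because $x\ge s-1>q$.

Finally, for the Jacobi ensemble in Theorem 4 of BG, the product $\prod_i(1-x_i)$ over its eigenvalues is Wilks' statistic. It is a product of $N$ independent Beta variables with parameters of order $N$, so its logarithm has bounded variance. That theorem couples the ensemble with the $\lambda_i'$ within $N^{-1+\epsilon/2}$ w.h.p. Hence $LR'$ and its quantiles lie within $o_P(N^\epsilon)$ of one deterministic sequence, as BG also note. The claim about power follows. ∎

### 6.6. Proof of Theorem 1

Let all $\theta_j=\theta$ and $r/N\to\rho\in(0,1]$. Put
$$\rho_1=1-\rho,\qquad\rho_2=\rho,\qquad\phi_1=1,\qquad\phi_2=\phi=\frac{x^2}{x^2+\zeta^2}.$$

**Proposition 9.** *Let $\lambda,\delta\in(0,1)$, and let $U_1,U_2$ be positive diagonal $2\times2$ matrices. Put $\tilde\phi=\delta+(1-\delta)\phi$. Suppose that:*

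*(i) the symbol $H_\lambda+(\rho_1U_1+\rho_2U_2)^{-1}$ is positive definite, uniformly in $\zeta$;*

*(ii) the symbol $\mathcal J=(H_\lambda^{-1}+\rho_1U_1+\rho_2\tilde\phi\,U_2)^{-1}$ satisfies $U_j\,\mathbb E[\phi_j\mathcal J]>c$ for $j=1,2$.*

*Then $\lambda_1<\lambda$ w.h.p. If $r=N$, the index $j=1$ may be omitted.*

The matrices in (ii) are diagonal, because the off-diagonal symbols are odd. For $z_1,z_2>0$,
$$\det\bigl(H_\lambda+\operatorname{diag}(z_1,z_2)\bigr)=\bigl(\lambda(1+z_1)-1\bigr)\zeta^2+(1+z_1)(z_2-\bar\lambda).$$
Condition (i) says that both coefficients are positive. So (i) and (ii) are open conditions in all parameters.

*Proof.* If $\rho_1=0$ and the index $j=1$ is present, replace $\rho_1$ by a small positive number. The hypotheses persist, and the first inequality of Lemma 6(b) holds with $c_j=c\rho_j$ in either case.

Put $\Sigma^{(1)}=1$ and $\Sigma^{(2)}=\Sigma_\theta/(1+1/x)\le1$. Let $A_j=(\Sigma^{(j)})^{1/2}$. The increments span $A_1V_1+A_2V_2$, where $V_1,V_2$ are independent uniform subspaces of dimensions $N-r$ and $r$. Define
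$$\Omega=\rho_1U_1+\rho_2U_2\otimes\bigl(\delta+(1-\delta)\Sigma^{(2)}\bigr),\qquad\mathsf J=(H_\lambda^{-1}+\Omega)^{-1}.$$
The operator $\Omega^{-1}$ is bounded, and by (i), $H_\lambda+\Omega^{-1}$ is bounded below by a positive constant. Hence $\mathsf J$ is bounded, and
$$\mathsf J[y]=\min_v\bigl(H_\lambda[v]+\Omega^{-1}[y-v]\bigr).\tag{15}$$
Lemma 5 and the resolvent identity give $\operatorname{tr}_n[\Sigma^{(j)}\mathsf J]\to\mathbb E[\phi_j\mathcal J]$.

Use the realization in Lemma 6, with $\mathcal A$ generated by $F$ and $\Sigma_\theta$. Suppose that $\lambda_1\ge\lambda$ for infinitely many $n$, and take an ultrafilter supported on those $n$. There are $v_j\in V_j^2$ with $\sum_j|v_j|^2=1$ and $H_\lambda[\sum_jA_jv_j]\le0$.

Since $\Omega\ge\sum_j\rho_jU_j\otimes\Sigma^{(j)}$, (15) and the Cauchy–Schwarz inequality give
$$\mathsf J\Bigl[\sum_jA_jy_j\Bigr]\le\sum_j(\rho_jU_j)^{-1}[y_j-v_j]\qquad\text{for all }y_1,y_2.\tag{16}$$
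This passes to $\mathcal H_0$, and then extends to $\mathcal H$. Indeed, the difference of the two sides is a quadratic function of $(y_1,y_2)$. Its quadratic part is a nonnegative matrix over $\mathcal A$, its linear part has coefficients in $\mathcal H_0$, and $\mathcal H_0$ reduces $\mathcal A$.

Take $y_j=E_jv_j/(1-c_j)$. By Lemma 6(b), these vectors are not both zero, and $|y_j-v_j|^2\le c_j|y_j|^2$ in each component. So the right side of (16) is at most $c\sum_jU_j^{-1}[y_j]$. By Lemma 6(a), the left side equals $\sum_j(\mathbb E[\phi_j\mathcal J])[y_j]$. This contradicts (ii). ∎

*Proof of Theorem 1.* We verify Proposition 9 at $\lambda=\lambda_+$ for all large $x$, uniformly in $\rho\in(0,1]$. By openness, it then applies to a slightly smaller $\lambda$, which proves (b).

Conjugating by the diagonal matrix $Z^{1/2}$ at $u=u_+$, we may replace $H_{\lambda_+}$ by $\hat H$. For diagonal $\omega$ write $J(\omega)=(\hat H^{-1}+\omega)^{-1}$. Thus $J(1)=J$ and $\mathbb EJ=c$. For $\delta/2\le\omega\le1+\delta'$ with $\delta'$ small, $J(\omega)$ and its derivatives in $\omega$ are jointly continuous in $\omega$ and $\zeta\in\mathbb R\cup\{\infty\}$. At $\zeta=\infty$ and for scalar $\omega$,
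$$J^\infty(\omega)=\operatorname{diag}\Bigl(\frac1{\omega-\mathfrak m},\ \frac1\omega\Bigr),\qquad\mathfrak m=\frac{(u_+-1)\lambda_+}{1-\lambda_+}>1.$$

*Expansion.* We look for $U_1=1+\rho B_1/x$ and $U_2=1+B_2/x$, with bounded diagonal $B_1,B_2$. Condition (i) then holds for large $x$, because $1+\hat H=G^{-1}$ is uniformly positive. Put
$$B=\rho_1B_1+B_2,\quad\mathcal L=\mathbb E[JBJ],\quad\kappa=1-\rho(1-\phi),\quad\tilde\kappa=1-\rho(1-\tilde\phi).$$
Then $\mathcal J=J\bigl(\tilde\kappa+\frac\rho x(\rho_1B_1+\tilde\phi B_2)\bigr)$.

Expand $\mathcal J$ to first order around $\tilde\kappa$. Since $\phi\to1$ pointwise, the linear term contributes $-\frac\rho x(\mathcal L+o(1))$ to both $\mathbb E\mathcal J$ and $\mathbb E[\phi\mathcal J]$. In the remaining terms, subtract $J(1)$ and substitute $\zeta=xy$, so that $\phi=1/(1+y^2)$. We have $J(\tilde\kappa)-J(1)=O(\rho(1-\phi))$, so dominated convergence applies. Uniformly in $\rho$,
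$$U_1\mathbb E\mathcal J=c+\frac\rho x\bigl(R_1+o(1)\bigr),\qquad R_1=cB_1+I_1-\mathcal L,$$
$$U_2\mathbb E[\phi\mathcal J]=c+\frac1x\bigl(R_2+o(1)\bigr),\qquad R_2=cB_2+I_2-\rho\mathcal L,$$
where, for this proof,
$$I_1=\frac1\rho\int_{\mathbb R}\bigl[J^\infty(\tilde\kappa)-J^\infty(1)\bigr]\frac{dy}{\pi y^2},\qquad I_2=\int_{\mathbb R}\bigl[\phi J^\infty(\tilde\kappa)-J^\infty(1)\bigr]\frac{dy}{\pi y^2}.$$
For fixed $\delta$, both integrals are bounded uniformly in $\rho$. It remains to make $R_1$ and $R_2$ positive.

*Choice of $B_1$ and $B_2$.* Adding the two expressions,
$$\rho_1R_1+R_2=cB-\mathcal L+\frac1\rho\int_{\mathbb R}\bigl[\kappa J^\infty(\tilde\kappa)-J^\infty(1)\bigr]\frac{dy}{\pi y^2}.$$
The first diagonal entry of the bracket is at least $\rho(1-\phi)/(\mathfrak m-1)$. Since $\tilde\kappa\ge\tilde\phi$, the second is at least $-\rho\delta y^2/(1+\delta y^2)$. The last term is therefore at least $\operatorname{diag}\bigl(\frac1{\mathfrak m-1},-\sqrt\delta\bigr)$.

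Take $B=-\operatorname{diag}(1,0)/(\mathfrak m-1)$. Then
$$\rho_1R_1+R_2\ge\operatorname{diag}\left(\frac{1-c}{\mathfrak m-1},\ \frac{\mathbb E|J_{12}|^2}{\mathfrak m-1}-\sqrt\delta\right)\ge2\eta_0,$$
for some $\eta_0>0$ and a small $\delta$, both depending only on $\tau$. Choose $B_1$ so that $R_1=\eta_0$, and put $B_2=B-\rho_1B_1$. Then $R_2\ge\eta_0$. This proves (ii) for all $x>x_*(\tau)$, and hence (b).

*Part (a).* Decrease $\theta_*$ if necessary so that $\theta_*\le\theta_0$. Every subsequence has a further subsequence along which $r/N$ converges. If the limit is positive, use (b). If it is zero, use Theorem 2.

*The numerical example.* Here $c=0.2$, $x=9$ and $r=N$. Take $\lambda=0.735$ and $U_2^{-1}=\operatorname{diag}(z_1,z_2)=\operatorname{diag}(1.87,\,2.7)$. Condition (i) holds, since $\lambda(1+z_1)>1$ and $z_2>\bar\lambda$. By (15), $\mathcal J$ increases as $\delta\downarrow0$. By monotone convergence, it is enough to check (ii) at $\delta=0$.

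At $\delta=0$, the diagonal entries of $U_2\mathbb E[\phi\mathcal J]$ are $1-z_i\partial_{z_i}\Phi$, where
$$\Phi=\mathbb E\ln\det\bigl(H_\lambda+\phi^{-1}U_2^{-1}\bigr)=\mathbb E\ln(d_0+d_1\zeta^2+d_2\zeta^4).$$
The coefficients are
$$d_0=(1+z_1)(z_2-\bar\lambda),\qquad d_2=\frac{z_1}{x^2}\Bigl(\lambda+\frac{z_2}{x^2}\Bigr),$$
$$d_1=\lambda z_1-\bar\lambda+\frac{z_2(1+z_1)+z_1(z_2-\bar\lambda)}{x^2}.$$
Factoring the quartic and using the Poisson formula gives
$$\Phi=2\ln\Bigl(\sqrt{d_0}+\sqrt{d_2}+\sqrt{d_1+2\sqrt{d_0d_2}}\Bigr).$$
The three square roots are $2.64357$, $0.13318$ and $1.40196$. Differentiation gives
$$z_1\partial_{z_1}\Phi\approx\frac{3.33535}{4.17871}<0.7983,\qquad z_2\partial_{z_2}\Phi\approx\frac{3.33911}{4.17871}<0.7992.$$
Both are below $1-c=0.8$, so (ii) holds and $\lambda_1<0.735$ w.h.p. ∎
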